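# A REGULARIZED INEXACT INTERIOR POINT METHOD FOR SEMIDEFINITE PROGRAMMING WITH FREE VARIABLES: SCALING-INDEPENDENT COMPLEXITY IN WIDE NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Gao and Wang proved that a regularized inexact interior point method with the HKM direction converges for semidefinite programs with free variables, provided its iterates stay bounded. We obtain complexity bounds for a variant of that method. We assume only that the constraint matrices are linearly independent and that the optimality conditions have a solution $(X^*,z^*,y^*,S^*)$. From $X_0=S_0=\rho I$ with $\rho\ge \operatorname{tr}(X^*+S^*)/n$, the method reaches relative accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ iterations with the classical centering term, and in $O(\sqrt n\log(1/\varepsilon))$ iterations with a centering term of Ai–Zhang type. Both versions work in wide neighborhoods. The bounds hold uniformly over the commutative Monteiro–Zhang class and the Kojima–Shindoh–Hara family, and they do not involve the condition number of the scaling. The same analysis lowers the bound for the classical feasible long-step HKM algorithm from $O(n^{3/2}\log(1/\varepsilon))$ to $O(n\log(1/\varepsilon))$.

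AMS Mathematics Subject Classification: 90C22, 90C51, 90C60.

*Key words and phrases*: semidefinite programming, free variables, regularization, HKM direction, wide neighborhood, iteration complexity.

## 1. Introduction

A semidefinite program (SDP) asks for the least value of a linear function on an affine section of the positive semidefinite cone. Models from polynomial optimization and quantum chemistry often contain unrestricted variables as well, and then take the form

$$\min\ C\bullet X+g^\top z\quad\text{s.t.}\quad \mathcal AX+Gz=b,\quad X\succeq0. \tag{1}$$

Here $\mathcal AX=(A_i\bullet X)_{i=1}^m$, the $n\times n$ matrices $C,A_1,\dots,A_m$ are symmetric, and $G\in\mathbb R^{m\times p}$. The $A_i$ are assumed to be linearly independent throughout. The rank of $G$ is arbitrary.

Splitting $z$ destroys dual strict feasibility, and eliminating it can destroy sparsity [7]. Mészáros [12] proposed to regularize the Newton matrix instead, and Anjos and Burer [3] gave a convergence analysis of this device for conic programs. Liu, Gao and Wang [11] combined it with the inexact infeasible method of Bellavia and Pieraccini [4], which uses the HKM direction [6, 8, 13] and a wide neighborhood. Their main result [11, Theorem 3.1] is that the gap $X_k\bullet S_k$, and with it the residuals, tends to zero if $X_k$ and $S_k$ are bounded. No rate is given.

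Even with exact directions and no free variables, the known rates for the HKM direction in wide neighborhoods are worse than those for the Nesterov–Todd (NT) direction. We list them without the factor $\log(1/\varepsilon)$.

- For feasible long-step methods, Monteiro [13] obtained $O(n^{3/2})$ for HKM. Monteiro and Zhang [14] obtained $O(\sqrt\kappa\,n)$ for their commutative class, where $\kappa$ is a condition number of the scaling. It equals $1$ for NT, is $O(n)$ for HKM, and is unbounded over the class.
- For infeasible starts, Zhang [18] obtained $O(n^{5/2})$ for HKM, and Rangarajan [17] obtained $O(\sqrt\kappa\,n^2)$ for the commutative class. In a narrow neighborhood $O(n)$ is known [15].
- Li and Terlaky [9] carried the approach of Ai and Zhang [1, 2] over to feasible SDP, with the bound $O(\sqrt{\kappa n})$. The factor $\sqrt\kappa$ also appears in the infeasible method of [10].
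- With inexact directions, Zhou and Toh [19] obtained $O(n^2)$ for NT. Among regularized methods, that of [5] is globally convergent, and that of [16] is polynomial under strict feasibility.

In this paper we remove the boundedness assumption of [11] and the factor $\sqrt\kappa$. Suppose that the optimality conditions of (1) are solvable, and that the starting point is as large as stated in the abstract. We show that a variant of the method of [11] needs $O(n^{1-1/q}\log(1/\varepsilon))$ iterations, where $q\in[2,\infty]$ selects the neighborhood. The value $q=\infty$ gives the classical centering term, and $q=2$ gives $O(\sqrt n\log(1/\varepsilon))$. A smaller starting point costs an explicit factor.

The order $\sqrt n$ is familiar from short-step methods applied to self-dual embeddings. Here it is reached in a wide neighborhood, without an embedding, and with inexact regularized directions. To our knowledge, both of our bounds are new for the HKM direction even when the iterates are feasible and the directions are exact.

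The proof has two new ingredients. Earlier analyses estimate the symmetrized product $\Delta X\Delta S$, which is where $\sqrt\kappa$ enters (see [11, (19)]). We instead treat the first-order change of $X$ as a congruence and complete a square (Lemma 3.1). Second, we bound the sizes of the infeasible directions on average, by a telescoping argument (Proposition 3.2).

We use the following notation. $\mathcal S^n$ is the space of symmetric matrices, $A\bullet B=\operatorname{tr}(A^\top B)$, and $\mathcal A^*y=\sum_i y_iA_i$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the spectral, Frobenius and Schatten $q$-norms. Norms of linear maps are induced by the Euclidean and Frobenius norms, and a superscript $+$ denotes the pseudoinverse. For $A\in\mathcal S^n$, the matrix $A_+$ is obtained by replacing the negative eigenvalues of $A$ by zero.

## 2. Search Directions

The dual of (1) is

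$$\max\ b^\top y\quad\text{s.t.}\quad \mathcal A^*y+S=C,\quad G^\top y=g,\quad S\succeq0. \tag{2}$$

With the residuals $r_p=b-\mathcal AX-Gz$, $R_d=C-\mathcal A^*y-S$ and $r_d=g-G^\top y$, the optimality conditions are

$$r_p=0,\quad R_d=0,\quad r_d=0,\quad X\bullet S=0,\quad X,S\succeq0. \tag{3}$$

Fix $\rho>0$, $\sigma\in(0,1/4]$, $\beta\in(0,1)$ and $q\in[2,\infty]$. Fix also positive numbers $c_1\ge\|\mathcal A^+\|$ and $c_2\ge\|\mathcal A^*(G^\top)^+\|$, and put

$$\gamma=(1-\beta)\sigma,\qquad \omega=n^{1/q},\qquad \eta_i=\frac{\rho}{4\sqrt n\,c_i}\quad(i=1,2).$$

We start from $X_0=S_0=\rho I$, $z_0=0$, $y_0=0$, $\mu_0=\rho^2$, and denote the initial residuals by $r_p^0,R_d^0,r_d^0$. Each iterate carries a parameter $\mu\in(0,\mu_0]$, and we write $\nu=\mu/\mu_0$.

Given $X,S\succ0$, choose a nonsingular $T$ with

$$TXT^\top=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad T^{-\top}ST^{-1}=I. \tag{4}$$

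The $\lambda_i$ are the eigenvalues of $XS$. Let $B_+=(\Lambda-\sigma\mu I)_+$ and $B_-=(\sigma\mu I-\Lambda)_+$. The neighborhood $\mathcal N$ consists of the points $(X,z,y,S,\mu)$ with $X,S\succ0$ and

$$\|B_-\|_q\le\beta\sigma\mu,\qquad X\bullet S\le n\mu, \tag{5}$$

$$R_d=\nu R_d^0,\qquad \|r_p-\nu r_p^0\|\le\eta_1\nu,\qquad \|r_d-\nu r_d^0\|\le\eta_2\nu. \tag{6}$$

The starting point lies in $\mathcal N$. The first inequality in (5) implies $\lambda_i\ge\gamma\mu$ for all $i$, and is equivalent to this when $q=\infty$. It holds for every $q$ when all $\lambda_i\ge\sigma\mu$. So $\mathcal N$ is wide, and $\max_i\lambda_i/\min_i\lambda_i$ can be of order $n$ in it.

We describe all directions through one definition.

**Definition 2.1.** A *splitting* at $\Lambda$ is a linear map $\mathcal K:\mathcal S^n\to\mathbb R^{n\times n}$ such that, for every $U\in\mathcal S^n$, the matrix $K=\mathcal K(U)$ satisfies

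$$K+K^\top=U,\qquad \operatorname{tr}(\Lambda K^2)\ge0 .$$

Put $\Delta\hat X=T\Delta XT^\top$ and $\Delta\hat S=T^{-\top}\Delta ST^{-1}$. Our linearized centering equation is

$$\Delta\hat X+K\Lambda+\Lambda K^\top=R,\qquad K=\mathcal K(\Delta\hat S), \tag{7}$$

with

$$R=\omega B_--B_+. \tag{8}$$

For $q=\infty$ this is the classical term $R=\sigma\mu I-\Lambda$. Weighting $B_-$ more heavily than $B_+$ is the idea of [1, 2]; see also [9, 10]. The usual directions all have the form (7).

*(a) The HKM direction.* This is the direction used in [11]. It corresponds to $\mathcal K(U)=U/2$.

*(b) The commutative class* [14]. Here a matrix $P$ is chosen so that $PXP^\top$ and $P^{-\top}SP^{-1}$ commute. After an orthogonal change of basis they equal $\operatorname{diag}(x_i)$ and $\operatorname{diag}(s_i)$. With $\Delta\tilde X=P\Delta XP^\top$ and $\Delta\tilde S=P^{-\top}\Delta SP^{-1}$, the Newton equation is

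$$(s_i+s_j)\Delta\tilde X_{ij}+(x_i+x_j)\Delta\tilde S_{ij}=2R_{ij}.$$

Take $T=\operatorname{diag}(\sqrt{s_i})P$. As $R$ is diagonal, the equation becomes (7) with $K_{ij}=s_iU_{ij}/(s_i+s_j)$, where $U=\Delta\hat S$. This is a splitting because $K_{ij}K_{ji}\ge0$. The class contains the NT, HKM and dual HKM directions.

*(c) The Kojima–Shindoh–Hara family* [8]. In the coordinates (4), its equation is

$$\Lambda(U+Z_2)+\Delta\hat X+Z_1=R,\qquad U=\Delta\hat S.$$

The pair of skew-symmetric matrices $(Z_1,Z_2)$ ranges over a subspace of dimension $n(n-1)/2$ on which $Z_1\bullet Z_2\ge0$. The map $(Z_1,Z_2)\mapsto Z_1+\operatorname{skew}(\Lambda Z_2)$ is injective on this subspace, as one sees by taking the inner product with $Z_2$. Hence the skew part of the equation determines $(Z_1,Z_2)$ linearly in $U$. With $V=U+Z_2$, the symmetric part is (7) for $K=V^\top/2$. Moreover,

$$4\operatorname{tr}(\Lambda K^2)=(\Lambda V)\bullet(V-2Z_2)=(\Lambda V)\bullet V+2Z_1\bullet Z_2\ge0 .$$

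For any splitting we have

$$U\bullet(K\Lambda+\Lambda K^\top)=2\operatorname{tr}(\Lambda K^2)+2\operatorname{tr}(K\Lambda K^\top)\ge2\operatorname{tr}(K\Lambda K^\top). \tag{9}$$

So (7) can be written as $\Delta X+\mathcal F(\Delta S)=T^{-1}RT^{-\top}$, where $\mathcal F$ is linear and has a positive definite symmetric part. The matrix $M=\mathcal A\mathcal F\mathcal A^*$ has the same property. In case (a), $\mathcal F(V)=(XVS^{-1}+S^{-1}VX)/2$.

We aim the linear equations at the residuals that correspond to $\nu/2$:

$$\mathcal A\Delta X+G\Delta z=r_p-\tfrac\nu2r_p^0,\qquad \mathcal A^*\Delta y+\Delta S=\tfrac\nu2R_d^0,\qquad G^\top\Delta y=r_d-\tfrac\nu2r_d^0. \tag{10}$$

We eliminate $\Delta S$ and $\Delta X$ by means of the middle equation and (7), and regularize the result with $\delta>0$. Allowing errors $\bar r_p,\bar r_d$, we arrive at

$$M\Delta y+G\Delta z=h_p+\bar r_p,\qquad G^\top\Delta y-\delta\Delta z=h_d+\bar r_d, \tag{11}$$

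where

$$h_p=r_p-\tfrac\nu2r_p^0-\mathcal A\big(T^{-1}RT^{-\top}-\tfrac\nu2\mathcal F(R_d^0)\big),\qquad h_d=r_d-\tfrac\nu2r_d^0.$$

The coefficient matrix is nonsingular, since a null vector satisfies $\Delta y^\top M\Delta y+\delta\|\Delta z\|^2=0$. We require

$$\|\bar r_p\|\le\eta_1\nu/2,\qquad \|\bar r_d\|\le\eta_2\nu/4, \tag{12}$$

and we accept the value of $\delta$ if

$$\|G^\top\Delta y-h_d\|\le\eta_2\nu/2. \tag{13}$$

Call a direction *admissible* if it satisfies (7), (8) and the middle equation of (10) exactly, and the other two equations of (10) with errors of norm at most $\eta_1\nu/2$ and $\eta_2\nu/2$. Accepted directions are admissible.

A step of length $\alpha\in[0,1]$ adds $\alpha(\Delta X,\Delta z,\Delta y,\Delta S)$ to $(X,z,y,S)$ and replaces $\mu$ by $\mu(\alpha)=(1-\alpha/2)\mu$. For an admissible direction, (6) holds at $\alpha=0$ and at $\alpha=1$. By convexity it holds for all $\alpha\in[0,1]$.

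We measure the size of a direction by

$$\mathcal E=Q+4D,\qquad Q=\sum_iR_{ii}^2/\lambda_i,\qquad D=\operatorname{tr}(K\Lambda K^\top),$$

and we set

$$\hat\alpha=\min\Big\{\frac1{2\omega},\ \frac{\omega\beta\gamma\mu}{6\mathcal E}\Big\}, \tag{14}$$

where the second entry is $+\infty$ if $\mathcal E=0$.

## 3. Algorithm and Convergence Rate

**Algorithm 3.1**

*Initial Step.* Choose the parameters and the starting point of Section 2, a number $\theta_0>0$, and $\varepsilon\in[0,1)$. Set $\theta=\theta_0$ and $k=0$.

*Iterative Step.* Stop if $\nu_k\le\varepsilon$. Otherwise:

1. Choose $T$ as in (4) and any splitting.
2. With $\delta_k=\theta\nu_k$, solve (11) to the accuracy (12). If (13) fails, halve $\theta$ and repeat this step.
3. Recover $\Delta S$ and $\Delta X$. Take any step $\alpha_k\in[\hat\alpha_k,1]$ whose end point lies in $\mathcal N$, for instance the longest. Increase $k$ by one.

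**Remark 3.1.** With $q=\infty$ and the HKM direction, the algorithm has the same Newton matrix as that of [11] and the same kind of wide neighborhood. Since $\gamma n\mu\le X\bullet S\le n\mu$, the tolerances (12) are, as in [11], of the order of $X\bullet S$. The differences are the explicit constants, the rules for $\delta_k$ and $\alpha_k$, and the right-hand side of (10), which keeps the residuals proportional to $\mu$. A right-hand side of this kind is also used in [16].

The first lemma is the source of the independence from the scaling. It holds for an arbitrary matrix $K$.

**Lemma 3.1.** *Let $t>0$ and $\beta\in[0,1)$. Let $\Lambda$ be diagonal, put $B_+=(\Lambda-tI)_+$ and $B_-=(tI-\Lambda)_+$, and suppose that $\|B_-\|_q\le\beta t$. Let $K\in\mathbb R^{n\times n}$ satisfy*

$$d:=\operatorname{tr}(K\Lambda K^\top)\le(1-\beta)t/16,$$

*and put $U=K+K^\top$. For $a,a'\in[0,1/2]$ let*

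$$Y=\Lambda-aB_++a'B_--K\Lambda-\Lambda K^\top .$$

*Then $\|U\|\le1/2$, and with $W=(I+U)^{1/2}$,*

$$\|(tI-WYW)_+\|_q\le\Big(1-\frac{a'}2\Big)\beta t+\frac{11d}{1-\beta}. \tag{15}$$

*Proof.* Since $\Lambda\succeq(1-\beta)tI$, we have

$$\|K\|_F^2\le\frac{d}{(1-\beta)t},\qquad \|U\|\le\|U\|_F\le2\|K\|_F\le\frac12 .$$

Put $c=1-a'$. Substituting $\Lambda=tI+B_+-B_-$ gives

$$Y=t(I-U)+\big[(1-a)B_+-KB_+-B_+K^\top\big]-\big[cB_--KB_--B_-K^\top\big].$$

For any $s>0$ and any symmetric $B$,

$$sB-KB-BK^\top=s(I-K/s)B(I-K/s)^\top-KBK^\top/s.$$

Hence the first bracket is $\succeq-2KB_+K^\top$. The second bracket is $\preceq cVB_-V^\top$, where $V=I-K/c$. As $W(I-U)W=I-U^2$, it follows that

$$tI-WYW\preceq E:=tU^2+2WKB_+K^\top W+cWVB_-V^\top W .$$

All three terms of $E$ are positive semidefinite. By Weyl's monotonicity theorem, the left side of (15) is at most $\|E\|_q$.

The first term of $E$ has trace at most $4d/(1-\beta)$. The second has trace at most $3d$, because $B_+\preceq\Lambda$ and $\|W\|^2\le3/2$. For the third, we expand

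$$cV^\top(I+U)V=cI-a'U-K^\top U-UK+K^\top(I+U)K/c .$$

This gives

$$c\|WV\|^2\le c+\frac{a'}2+4\|K\|^2+3\|K\|^2\le1-\frac{a'}2+\frac{7d}{(1-\beta)t}.$$

So the third term has $q$-norm at most $(1-a'/2)\beta t+7\beta d/(1-\beta)$. Adding the three estimates and using $4+3(1-\beta)+7\beta\le11$ proves (15). □

**Lemma 3.2.** *Let (7) hold with a diagonal matrix $R$. Then*

$$\Delta X\bullet S+X\bullet\Delta S=\operatorname{tr}R,\qquad \Delta X\bullet\Delta S\le2\sqrt{QD}-2D, \tag{16}$$

$$\Delta X\bullet\Delta S\le\mathcal E/2,\qquad \mathcal E/2\le\tfrac52Q-2\Delta X\bullet\Delta S. \tag{17}$$

*Suppose also that (5) and (8) hold, and put $\tau=\sqrt{2\mathcal E/(\gamma\mu)}$. Then*

$$-\tau X\preceq\Delta X\preceq\tau X,\qquad -\tau S\preceq\Delta S\preceq\tau S, \tag{18}$$

$$Q\le\frac{n\mu}{2\gamma},\qquad \operatorname{tr}R\le(1+\beta)\sigma n\mu-X\bullet S. \tag{19}$$

*Proof.* The trace of (7) is the equality in (16). Next, $\Delta\hat S\bullet R=2\sum_iK_{ii}R_{ii}\le2\sqrt{QD}$. Taking the inner product of (7) with $\Delta\hat S$ and using (9) gives the inequality in (16). Its right side is at most $Q/2$ and also at most $Q-D$, which gives (17).

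Under (5) we have $\Lambda\succeq\gamma\mu I$. Thus $\|\Delta\hat S\|_F\le2\sqrt{D/(\gamma\mu)}\le\tau$, and by (7),

$$\|\Lambda^{-1/2}\Delta\hat X\Lambda^{-1/2}\|_F\le\|\Lambda^{-1}R\|_F+2\|\Lambda^{-1/2}K\Lambda^{1/2}\|_F\le\frac{\sqrt Q+2\sqrt D}{\sqrt{\gamma\mu}}\le\tau.$$

This proves (18).

Hölder's inequality gives $\omega\|B_-\|_F\le\sqrt n\,\beta\sigma\mu$ and $\omega\operatorname{tr}B_-\le n\beta\sigma\mu$. Hence

$$Q\le X\bullet S+\frac{\omega^2\|B_-\|_F^2}{\gamma\mu}\le n\mu+\frac{n\mu}{16\gamma}\le\frac{n\mu}{2\gamma},$$

where we used $\gamma<1/4$. Finally, $\operatorname{tr}R=n\sigma\mu-X\bullet S+(\omega-1)\operatorname{tr}B_-$, which completes (19). □

**Proposition 3.1.** *From a point of $\mathcal N$, every step $\alpha\in[0,\hat\alpha]$ along an admissible direction ends in $\mathcal N$.*

*Proof.* Only (5) and positive definiteness remain to be checked. Apply Lemma 3.1 to the matrix $\alpha K$, with $t=\sigma\mu$, $a=\alpha$ and $a'=\alpha\omega$. By (14),

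$$d\le\frac{\alpha^2\mathcal E}4\le\frac{\alpha\omega\beta(1-\beta)t}{24},$$

so the hypotheses of the lemma hold, and the right side of (15) is at most $\beta t$.

By (7) and (8), the new scaled matrices are $Y$ and $I+U\succ0$. Since $\beta<1$, (15) gives $WYW\succ0$, and so $Y\succ0$. The eigenvalues of $WYW$ are those of $X(\alpha)S(\alpha)$. For $\lambda\ge0$ and $t'=\sigma\mu(\alpha)\le t$ we have $(t'-\lambda)_+\le(t'/t)(t-\lambda)_+$. The first inequality of (5) follows.

For the second, note that $\alpha\mathcal E/2\le(1-\beta)\sigma n\mu$ by (14). Then (16), (17) and (19) give

$$X(\alpha)\bullet S(\alpha)\le(1-\alpha)X\bullet S+\alpha(1+\beta)\sigma n\mu+\frac{\alpha^2\mathcal E}2\le(1-\alpha+2\alpha\sigma)n\mu\le n\mu(\alpha).\qquad\square$$

To control $\mathcal E$ we need one hypothesis.

**Assumption 3.1.** System (3) has a solution $(X^*,z^*,y^*,S^*)$.

This hypothesis cannot be weakened if one wants bounded iterates whose gap and residuals tend to zero, as in [11]. Indeed, a limit point of such iterates yields a solution of (3); see the proof of Theorem 3.1(ii). Put

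$$\chi=\frac{\operatorname{tr}(X^*+S^*)}{n\rho},\qquad J=1+\chi .$$

Write $w=(X,S)$, $w_0=(X_0,S_0)$, $w^*=(X^*,S^*)$ and $\Delta=(\Delta X,\Delta S)$. On pairs of symmetric matrices we use the symmetric bilinear form

$$\langle(X,S),(X',S')\rangle=X\bullet S'+X'\bullet S .$$

Then $\langle w^*,w^*\rangle=0$, $\langle w_0,w_0\rangle=2n\mu_0$ and $\langle w_0,w^*\rangle=\chi n\mu_0$. The form vanishes identically on the subspace

$$\mathcal L=\{Y\in\mathcal S^n:\mathcal AY\in\operatorname{range}G\}\times\mathcal A^*(\ker G^\top).$$

We write $|u|\preceq v$ if $-v\preceq u\preceq v$ holds in both components. Then

$$|u|\preceq v,\quad |u'|\preceq v'\quad\Longrightarrow\quad|\langle u,u'\rangle|\le\langle v,v'\rangle . \tag{20}$$

To see this, add the inequalities $\langle v-u,v'+u'\rangle\ge0$ and $\langle v+u,v'-u'\rangle\ge0$, and then replace $u$ by $-u$.

The next lemma adapts a standard argument for infeasible methods [18, 19].

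**Lemma 3.3.** *Let Assumption 3.1 hold. If a point satisfies (6), whether or not $X$ and $S$ are semidefinite, then there is a pair $\xi$ with*

$$w-(1-\nu)w^*-\nu(w_0+\xi)\in\mathcal L,\qquad |\xi|\preceq\frac{w_0}{4\sqrt n}. \tag{21}$$

*If the point lies in $\mathcal N$, then*

$$\nu\langle w,w_0\rangle\le4Jn\mu,\qquad \operatorname{tr}(X+S)\le4Jn\rho,\qquad \langle w,w^*\rangle\le8J^2n^2\mu. \tag{22}$$

*Proof.* Let $e_p=r_p-\nu r_p^0$ and $e_d=r_d-\nu r_d^0$. Since $g=G^\top y^*$, we have $e_d\in\operatorname{range}G^\top$. The combination of the solution and the starting point with weights $1-\nu$ and $\nu$ has residuals $\nu r_p^0$, $\nu R_d^0$, $\nu r_d^0$. Subtracting it from the given point shows that the inclusion in (21) holds with

$$\nu\xi=\big(-\mathcal A^+e_p,\ \mathcal A^*(G^\top)^+e_d\big).$$

The bound on $\xi$ follows from (6) and the definition of $\eta_1,\eta_2$.

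Let $\bar w=(1-\nu)w^*+\nu(w_0+\xi)$. From $\langle w-\bar w,w-\bar w\rangle=0$ and $\frac34w_0\preceq w_0+\xi\preceq\frac54w_0$ we get

$$(1-\nu)\langle w,w^*\rangle+\tfrac34\nu\langle w,w_0\rangle\le\langle w,\bar w\rangle=X\bullet S+\tfrac12\langle\bar w,\bar w\rangle\le\big(1+\tfrac54\chi+\tfrac{25}{16}\big)n\mu\le3Jn\mu.$$

This proves the first two bounds in (22), and the third when $\nu\le1/2$. If $\nu>1/2$, then

$$\langle w,w^*\rangle\le\operatorname{tr}(X+S)\operatorname{tr}(X^*+S^*)\le4J^2n^2\mu_0\le8J^2n^2\mu.\qquad\square$$

**Proposition 3.2.** *Let Assumption 3.1 hold. Every admissible direction at a point of $\mathcal N$ satisfies*

$$\frac{\mathcal E}4+\Big\langle\Delta+\frac w2,\ w^*\Big\rangle\le\frac{10J^2n\mu}{\gamma}, \tag{23}$$

$$\|\Delta X\|_F\le264J^3n^3\rho/\gamma. \tag{24}$$

*Proof.* The full step satisfies (6) with $\nu/2$ in place of $\nu$. So (21) holds for $w+\Delta$, with $\nu/2$ and some pair $\xi'$. Subtract from this relation one half of (21) for $w$. With $\zeta=\nu(\xi-\xi')$, the result is

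$$\Delta+\tfrac12(w-w^*+\zeta)\in\mathcal L,\qquad |\zeta|\preceq\frac{\nu w_0}{2\sqrt n}.$$

The form vanishes at this element of $\mathcal L$. Expanding it and using (16), we obtain

$$-2\Delta X\bullet\Delta S+\Big\langle\Delta+\frac w2,w^*\Big\rangle=\operatorname{tr}R+\frac{X\bullet S}2+\frac{\langle w-w^*,\zeta\rangle}2+\frac{\langle\zeta,\zeta\rangle}4+\langle\Delta,\zeta\rangle .$$

By (19), the first two terms on the right sum to at most $n\mu/2$. By (20) and (22), the next two are at most $5Jn\mu/4$ and $n\mu/8$. These four terms therefore total at most $2Jn\mu\le J^2n\mu/(2\gamma)$. For the last term, (18), (20) and (22) give

$$\langle\Delta,\zeta\rangle\le2J\tau\sqrt n\,\mu=2J\sqrt{2n\mu\mathcal E/\gamma}\le\frac{\mathcal E}4+\frac{8J^2n\mu}\gamma .$$

By (17) and (19), $-2\Delta X\bullet\Delta S\ge\mathcal E/2-5n\mu/(4\gamma)$. Since $\frac54+\frac12+8<10$, (23) follows.

Similarly,

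$$|\langle\Delta,w^*\rangle|\le8J^2n^2\mu\tau\le\frac{\mathcal E}8+\frac{256J^4n^4\mu}\gamma .$$

As $\langle w,w^*\rangle\ge0$, (23) now gives $\mathcal E\le2128J^4n^4\mu/\gamma$, and hence $\tau\le66J^2n^2/\gamma$. In an orthonormal eigenbasis of $\Delta X$, (18) shows that $\|\Delta X\|_F\le\|\Delta X\|_1\le\tau\operatorname{tr}X$. Together with (22), this proves (24). □

We next show that the regularization parameter never has to be much smaller than $\mu$. Put

$$Z=\|G^+\|\big(\|r_p^0\|+2\eta_1+264J^3n^3\rho\|\mathcal A\|/\gamma\big).$$

**Proposition 3.3.** *Let Assumption 3.1 hold. At a point of $\mathcal N$, if $4Z\delta\le\eta_2\nu$, then every solution of (11)–(12) satisfies (13).*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\operatorname{range}G^\top$, and let $H=G^\top M^{-1}G$. Then $H=\Pi H\Pi$, and $u^\top Hu>0$ for every nonzero $u\in\operatorname{range}G^\top$. Since $h_d\in\operatorname{range}G^\top$, the system

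$$M\Delta y^\circ+G\Delta z^\circ=h_p+\bar r_p,\qquad G^\top\Delta y^\circ=h_d+\Pi\bar r_d$$

has a solution with $\Delta z^\circ\in\operatorname{range}G^\top$. The corresponding direction is admissible, and

$$G\Delta z^\circ=r_p-\tfrac\nu2r_p^0+\bar r_p-\mathcal A\Delta X^\circ .$$

So $\|\Delta z^\circ\|\le Z$ by (6), (12) and (24).

Let $v=\Pi\Delta z$. Eliminating $\Delta y$ and $\Delta y^\circ$ from the two systems gives $H(\Delta z^\circ-v)=\delta v$. Hence $v^\top(\Delta z^\circ-v)\ge0$, and so $\|v\|\le Z$. Finally, $G^\top\Delta y-h_d=\Pi\bar r_d+\delta v$, and the norm of this vector is at most $\eta_2\nu/4+\delta Z\le\eta_2\nu/2$. □

We can now prove the main result.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\chi=\operatorname{tr}(X^*+S^*)/(n\rho)$. Then Algorithm 3.1 is well defined. The following statements hold for all choices of splittings, errors and step lengths that it permits.*

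*(i) For every iterate,*

$$\nu_k\le2\exp\Big(-\frac{\beta\gamma^2\,k}{1000(1+\chi)^2\,n^{1-1/q}}\Big), \tag{25}$$

*and*

$$X_k\bullet S_k\le\nu_kX_0\bullet S_0,\qquad R_d^k=\nu_kR_d^0,$$
$$\|r_p^k\|\le\nu_k(\|r_p^0\|+\eta_1),\qquad \|r_d^k\|\le\nu_k(\|r_d^0\|+\eta_2).$$

*In particular, let $\sigma$ and $\beta$ be fixed, $\varepsilon>0$ and $\rho\ge\operatorname{tr}(X^*+S^*)/n$. Then the algorithm stops after $O(n\log(2/\varepsilon))$ iterations if $q=\infty$, and after $O(\sqrt n\log(2/\varepsilon))$ iterations if $q=2$.*

*(ii) The iterates satisfy $\operatorname{tr}(X_k+S_k)\le4(1+\chi)n\rho$. If $\varepsilon=0$, every limit point of $(X_k,S_k)$ is part of a solution of (3). Both objective values differ from the optimal value by $O(\mu_k)$, with a constant that depends on the problem and the parameters.*

*(iii) During the whole run, test (13) fails at most $\lceil\log_2(1+4Z\theta_0/\eta_2)\rceil$ times. Consequently $\delta_k/\mu_k$ is bounded away from zero.*

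*Proof.* By Proposition 3.3, the test can fail only while $4Z\theta>\eta_2$. Each failure halves $\theta$, and $\theta$ never increases. With Proposition 3.1, this shows by induction that the algorithm is well defined and stays in $\mathcal N$. It also proves (iii).

(i) Let $f_j=\langle w_j,w^*\rangle/\mu_j$. Then $f_j\ge0$ and $f_0=\chi n$. Since $\mu_{j+1}=(1-\alpha_j/2)\mu_j$, we have the identity

$$f_{j+1}-f_j=\frac{\alpha_j}{\mu_{j+1}}\Big\langle\Delta_j+\frac{w_j}2,\ w^*\Big\rangle .$$

Multiply (23) by $\alpha_j/\mu_{j+1}$ and use $\mu_j/2\le\mu_{j+1}\le\mu_j$. This gives

$$\frac{\alpha_j\mathcal E_j}{4\mu_j}+f_{j+1}-f_j\le\frac{20J^2n}{\gamma}\,\alpha_j .$$

Let $L=\ln(1/\nu_k)$, so that $\sum_{j<k}\alpha_j\le2L$. Summing over $j<k$ and using $4\chi\le J^2$, we get

$$\sum_{j<k}\frac{\alpha_j\mathcal E_j}{\mu_j}\le J^2n\Big(1+\frac{160L}\gamma\Big).$$

On the other hand, $\alpha_j\ge\hat\alpha_j$ and (14) give

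$$1\le2\omega\alpha_j+\frac{6\alpha_j\mathcal E_j}{\omega\beta\gamma\mu_j}.$$

We sum this over $j<k$ and use $\omega\le n/\omega=n^{1-1/q}$:

$$k\le4\omega L+\frac{6J^2n}{\omega\beta\gamma}\Big(1+\frac{160L}\gamma\Big)\le\frac{1000J^2n^{1-1/q}}{\beta\gamma^2}\,(L+\ln2).$$

This is (25). The other estimates in (i) follow from (5) and (6).

(ii) The trace bound is in (22). Let $(X_k,S_k)$ converge along a subsequence. The residuals tend to zero, so $y_k$ converges along this subsequence because $\mathcal A^*$ is injective. Likewise $Gz_k$ converges to a point of the closed subspace $\operatorname{range}G$. The limits give a solution of (3). If $v^*$ is the optimal value, then

$$C\bullet X+g^\top z-v^*=X\bullet S^*-r_p^\top y^*,\qquad v^*-b^\top y=X^*\bullet S+X^*\bullet R_d+r_d^\top z^* .$$

Both quantities are $O(\mu_k)$ by (6) and (22). □

Lemma 3.1 also applies, with no change in the algorithm, to the feasible long-step methods of [13, 14]. In the following statement $\gamma$ and $\sigma$ are arbitrary numbers in $(0,1)$, and $\mu=X\bullet S/n$.

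**Theorem 3.2.** *Let $(X,z,y,S)$ be feasible for (1) and (2), with $X,S\succ0$ and $\lambda_{\min}(XS)\ge\gamma\mu$. For any splitting, let the direction satisfy (7) with $R=\sigma\mu I-\Lambda$, together with*

$$\mathcal A\Delta X+G\Delta z=0,\qquad \mathcal A^*\Delta y+\Delta S=0,\qquad G^\top\Delta y=0.$$

*Then for every $0\le\alpha\le\sigma\gamma(1-\gamma)/(25n)$, the matrices $X(\alpha)$ and $S(\alpha)$ are positive definite, and*

$$\lambda_{\min}\big(X(\alpha)S(\alpha)\big)\ge\gamma\,X(\alpha)\bullet S(\alpha)/n .$$

*Hence, for fixed $\gamma$ and $\sigma$, the method that takes the longest step $\alpha\le1$ within this neighborhood reduces the gap by the factor $\varepsilon$ in $O(n\log(2/\varepsilon))$ iterations. This holds for the HKM direction, for the whole commutative class, and for the whole Kojima–Shindoh–Hara family.*

*Proof.* Here $\Delta X\bullet\Delta S=0$. So (16) gives $X(\alpha)\bullet S(\alpha)=(1-\alpha+\alpha\sigma)n\mu$ and

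$$D\le Q\le\sum_i\Big(\lambda_i+\frac{\sigma^2\mu^2}{\lambda_i}\Big)\le\frac{2n\mu}\gamma .$$

Apply Lemma 3.1 to $\alpha K$, with $t=\gamma\mu$, $\beta=0$, $q=\infty$, $a=\alpha$ and $a'=0$. Then $B_-=0$ and

$$d\le\frac{2\alpha^2n\mu}\gamma\le\frac t{16},\qquad \|U\|\le2\sqrt{d/t}\le\frac{3\alpha\sqrt n}\gamma .$$

Since $R=(\sigma-\gamma)\mu I-B_+$, the new scaled primal matrix is $Y+\alpha(\sigma-\gamma)\mu I$. Multiplying it on both sides by $W$ gives $WYW+\alpha(\sigma-\gamma)\mu(I+U)$. By (15), the smallest eigenvalue of this matrix is at least

$$\gamma\mu-11d+\alpha(\sigma-\gamma)\mu-\alpha\mu\|U\|\ \ge\ \gamma(1-\alpha+\alpha\sigma)\mu+\alpha\mu\Big(\sigma(1-\gamma)-\frac{25\alpha n}\gamma\Big).$$

The last term is nonnegative, which proves positive definiteness and the eigenvalue bound. Each iteration therefore multiplies the gap by at most $1-\sigma(1-\sigma)\gamma(1-\gamma)/(25n)$. □

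## References

1. W. Ai, *Neighborhood-following algorithms for linear programming*, Sci. China Ser. A **47** (2004), 812–820.
2. W. Ai, S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim. **16** (2005), 400–417.
3. M. F. Anjos, S. Burer, *On handling free variables in interior-point methods for conic linear optimization*, SIAM J. Optim. **18** (2007), 1310–1325.
4. S. Bellavia, S. Pieraccini, *Convergence analysis of an inexact infeasible interior point method for semidefinite programming*, Comput. Optim. Appl. **29** (2004), 289–313.
5. A. Dehghani, J.-L. Goffin, D. Orban, *A primal-dual regularized interior-point method for semidefinite programming*, Optim. Methods Softw. **32** (2017), 193–219.
6. C. Helmberg, F. Rendl, R. J. Vanderbei, H. Wolkowicz, *An interior-point method for semidefinite programming*, SIAM J. Optim. **6** (1996), 342–361.
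7. K. Kobayashi, K. Nakata, M. Kojima, *A conversion of an SDP having free variables into the standard form SDP*, Comput. Optim. Appl. **36** (2007), 289–307.
8. M. Kojima, S. Shindoh, S. Hara, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM J. Optim. **7** (1997), 86–125.
9. Y. Li, T. Terlaky, *A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\operatorname{Tr}(X^0S^0)/\epsilon))$ iteration complexity*, SIAM J. Optim. **20** (2010), 2853–2875.
10. H. Liu, X. Yang, C. Liu, *A new wide neighborhood primal-dual infeasible-interior-point method for symmetric cone programming*, J. Optim. Theory Appl. **158** (2013), 796–815.
11. W. Liu, C. Gao, Y. Wang, *A regularization interior point method for semidefinite programming with free variables*, J. Appl. Math. & Informatics **29** (2011), 1245–1256.
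12. C. Mészáros, *On free variables in interior point methods*, Optim. Methods Softw. **9** (1998), 121–139.
13. R. D. C. Monteiro, *Primal-dual path-following algorithms for semidefinite programming*, SIAM J. Optim. **7** (1997), 663–678.
14. R. D. C. Monteiro, Y. Zhang, *A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming*, Math. Program. **81** (1998), 281–299.
15. F. A. Potra, R. Sheng, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM J. Optim. **8** (1998), 1007–1028.
16. S. Pougkakiotis, J. Gondzio, *An interior point-proximal method of multipliers for positive semi-definite programming*, arXiv:2010.14285.
17. B. K. Rangarajan, *Polynomial convergence of infeasible-interior-point methods over symmetric cones*, SIAM J. Optim. **16** (2006), 1211–1229.
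18. Y. Zhang, *On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming*, SIAM J. Optim. **8** (1998), 365–386.
19. G. Zhou, K.-C. Toh, *Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming*, Math. Program. **99** (2004), 261–282.
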